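# Audited Ranks: The Price of Pareto Efficiency for Partially Strategyproof Assignment Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many agents can receive a high-ranked object under a mechanism that is both Pareto efficient and partially strategyproof. The *rank ratio* of a mechanism is the worst factor, over all profiles and all $k$, by which its expected number of top-$k$ assignments falls short of the maximum. Let $\nu$ be the number of agents divided by the smallest capacity. Random Serial Dictatorship and Probabilistic Serial guarantee a rank ratio of $O(\sqrt\nu)$. For every setting, we construct an ex-post efficient hybrid mechanism with rank ratio $O(\nu^{1/4})$ and an inverse-polynomial degree of strategyproofness. The hidden constant is absolute but very large.

When capacities are equal, we prove three lower bounds. First, every ex-post efficient mechanism with a positive degree of strategyproofness has rank ratio $\Omega(\nu^{1/4})$, so the construction has optimal order. Second, attaining this order requires a polynomially small degree. Third, under ordinal efficiency the bound rises to $\Omega(\sqrt{\nu/\log\nu})$, so Probabilistic Serial is optimal in its class up to a factor $O(\sqrt{\log\nu})$.

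## 1 Introduction

A designer who assigns school seats or rooms without money usually has three aims. The outcome should be Pareto efficient, agents should want to report truthfully, and many agents should receive one of their first few choices. Random Serial Dictatorship (RSD) serves the first two aims. The Boston mechanism and Rank Value mechanisms serve the first and the third.

Mennle and Seuken (2013) proposed to reconcile these aims by mixing mechanisms. Their *hybrids* preserve ex-post efficiency, which they treat as the baseline requirement, and relax strategyproofness to *partial strategyproofness*. They also found an obstacle: mixing RSD with any positive share of the naïve Boston mechanism or of a Rank Value mechanism can reduce the degree of strategyproofness to zero. Was this an unfortunate choice of components, or does efficiency itself limit the rank distribution of a mechanism with good incentives?

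We show that there is such a limit, and we determine its order. Throughout, $n$ is the number of agents, $q$ is the smallest capacity (capped at $n$), and $\nu=n/q$. With unit capacities, $\nu=n$.

### 1.1 A Hybrid with Rank Ratio $O(\nu^{1/4})$

Our first result is a mechanism for arbitrary settings that is ex-post efficient, anonymous and $1/(24n\nu^2)$-partially strategyproof, and that has rank ratio $O(\nu^{1/4})$. The best previous guarantee that we know for an ex-post efficient, partially strategyproof mechanism is the $O(\sqrt\nu)$ of RSD and Probabilistic Serial (PS).

The Boston mechanism favors agents who have listed few objects ahead of their current favorite. An agent can therefore gain by demoting objects that it could never have obtained. Our mechanism counts a listed object only after verifying that the agent could have obtained it in some serial dictatorship. This verification uses other agents' reports, and the main difficulty is to keep those agents truthful.

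### 1.2 Limits Imposed by Efficiency

In settings with equal capacities, every ex-post efficient, partially strategyproof mechanism has rank ratio at least $\nu^{1/4}/17$. This holds however small its positive degree of strategyproofness is, and it needs no fairness assumption. A degree of $r$ also forces a ratio of order at least $\min\{\sqrt\nu,(r\nu^2/\log\nu)^{1/3}\}$.

In the same settings, ordinal efficiency and partial strategyproofness force a ratio of $\Omega(\sqrt{\nu/\log\nu})$. This reverses a familiar relationship. Without incentive constraints, ordinal efficiency is a step from ex-post efficiency towards rank efficiency. With them, taking this step makes the best rank guarantee polynomially worse.

**Organization of this paper:** Sections 2 and 3 cover related work and the model. Section 4 constructs the hybrid, Section 5 gives the lower bounds, and Section 6 draws consequences for popular mechanisms. Section 7 concludes. Longer proofs are in the appendix.

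## 2 Related Work

Bogomolnaia and Moulin (2001) introduced ordinal efficiency and PS, and Featherstone (2011) introduced rank efficiency. Mennle and Seuken (2021) developed partial strategyproofness. Its weakest form is equivalent to truthfulness for agents who compare lotteries lexicographically.

The closest work is by Chakrabarty and Swamy (2014), who introduced the rank ratio under the name *rank approximation*. They study unit capacities and allow agents to remain unassigned. They give a deterministic algorithm with ratio 2 and, for every $\varepsilon>0$, a lexicographically truthful mechanism that runs it with probability $1-\varepsilon$. They point out that this sacrifices a little Pareto efficiency. Our results show that the sacrifice is essential: with $n$ objects and exact ex-post efficiency, the optimal ratio is $\Theta(n^{1/4})$. They also show that RSD and PS have ratio $\Omega(\sqrt n)$, and they prove lower bounds for deterministic truthful mechanisms.

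Filos-Ratsikas, Frederiksen and Zhang (2014) and Adamczyk, Sankowski and Zhang (2014) proved square-root welfare guarantees for RSD under normalized utilities, with matching bounds for fully truthful mechanisms. Lemma 2 below adapts their positive argument. Their impossibility results do not cover partial strategyproofness. Nikzad (2022) studies average ranks under uniformly random preferences, whereas our guarantees hold at every profile.

We borrow three further ideas. Making a rule truthful by mixing in a responsive one is due to Mennle and Seuken (2013) and Chakrabarty and Swamy (2014). Separating agents who supply information from agents who compete is familiar from impartial selection (Alon et al., 2011). The proof of Theorem 3 is in the spirit of sample compression (Littlestone and Warmuth, 1986).

## 3 Formal Model

A *setting* consists of agents $N=\{1,\dots,n\}$, a set $M$ of $m$ objects, and positive integer capacities $q_a$ with $\sum_a q_a\ge n$. Write
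$$q(H)=\sum_{a\in H}q_a,\qquad q=\min\{n,\min_a q_a\},\qquad \nu=n/q.$$
The setting is *uniform* if all capacities equal $q$. In that case $m\ge\nu$.

Each agent reports a strict order over $M$. A *mechanism* $f$ maps each profile $P$ to a feasible random assignment, in which $f_{i,a}(P)$ is the probability that $i$ receives $a$. Every agent receives exactly one object. The *hybrid* $(1-\beta)\varphi+\beta\psi$ runs $\psi$ with probability $\beta$ and $\varphi$ otherwise.

An assignment is *ex-post efficient* if it is a lottery over Pareto efficient deterministic assignments. It is *ordinally efficient* if no different assignment stochastically dominates it for every agent. A mechanism has either property if all its assignments do.

**Definition 1 (Rank Ratio).** Let $W_k(x)$ be the expected number of agents who receive one of their top $k$ choices under $x$ at profile $P$. Let $\mathrm{OPT}_k(P)=\max_xW_k(x)$. The *rank ratio* $\alpha(f)$ is the least $\alpha\in[1,\infty]$ such that $W_k(f(P))\ge \mathrm{OPT}_k(P)/\alpha$ for all $P$ and $k$.

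By summation by parts, such a mechanism obtains a $1/\alpha$ share of the optimal rank value for every nonnegative, nonincreasing rank valuation at once.

An agent *picks* when it receives one unit of its reported favorite among the objects with remaining capacity. Those objects are *available*, and the others are *exhausted*. Any sequence of picks by all agents is a serial dictatorship, so its outcome is Pareto efficient.

## 4 An Ex-post Efficient, Partially Strategyproof Hybrid

### 4.1 Partial Strategyproofness and the Baseline

We normalize utilities so that an agent's last choice has utility zero.

**Definition 2 (Partially Strategyproof).** A mechanism is *$r$-partially strategyproof* if truthful reporting maximizes expected utility, whatever the others report, for every agent whose utility satisfies $u(b)\le r\,u(a)$ whenever $a\succ b$. It is *partially strategyproof* if this holds for some $r\in(0,1]$. The largest such $r$ is its *degree of strategyproofness*.

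**Fact 1** (Mennle and Seuken, 2021). *Suppose an agent swaps two adjacent objects, from $a\succ b$ to $b\succ a$. Under a partially strategyproof mechanism, its probabilities for objects above $a$ do not change. Moreover, either its whole assignment is unchanged, or its probability for $a$ strictly falls and its probability for $b$ strictly rises.*

Applying Fact 1 along sequences of adjacent swaps gives the following.

**Lemma 1.** *Under a partially strategyproof mechanism:*

1. *Moving an object down in an agent's report never raises its probability for that object.*
2. *If that probability is zero, moving the object down leaves the agent's assignment unchanged.*
3. *Two reports that agree in their first $j$ positions give the agent the same probabilities for those $j$ objects.*

RSD lets the agents pick in uniformly random order. Under PS, all agents consume their favorite available object at unit speed during the time interval $[0,1]$.

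**Lemma 2.** *Let $s=\mathrm{OPT}_k(P)$. RSD and PS both satisfy $W_k\ge\max\{q,s^2/(4n)\}$. Hence their rank ratios are at most $2\sqrt\nu$.*

*Proof.* The first $q$ units allocated are first choices. Now fix a deterministic assignment attaining $s$. After $\tau$ picks of RSD, at most $\tau$ of its $s$ successful agents have picked, and at most $\tau$ have had their object exhausted. So the next pick is a top-$k$ choice with probability at least $(s-2\tau)/n$. Summing gives at least $s^2/(4n)$.

Under PS, at least $s-n\tau$ agents consume a top-$k$ choice at time $\tau$, which gives at least $s^2/(2n)$. Finally, the maximum of the two bounds is at least their geometric mean, $s/(2\sqrt\nu)$. ∎

### 4.2 The Two Components

**Definition 3 (Audited Boston, AB).** Agents are *active*, *marked* or *served*. All start active with *score* 0, and an agent becomes served when it picks.

**Parameters.** Let $J$ be the largest integer with $16^{3J}\le\nu$. Draw $j\in\{0,\dots,J\}$, giving probability $2^{-j-1}$ to each $j<J$ and the rest to $J$. Set
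$$\theta=16^j,\qquad t=\Big\lceil q\sqrt{\nu/\theta^3}\Big\rceil,\qquad L_\ell=\frac{2n}{\theta^{\ell-1}}\quad(\ell=1,\dots,4).$$
Independently, draw $\bar\ell$ uniformly from $\{1,2,3,4\}$. Run phases $1,\dots,\bar\ell$, with an audit between consecutive phases. Then run the closing.

**Phase $\ell$.** There are $t$ steps if $\ell\le3$, and $n$ steps if $\ell=4$. In each step, every active agent is sampled independently with probability $1/L_\ell$. If anyone is sampled, the sampled agent with the lowest score picks. Ties are broken by a fresh uniformly random order.

**Audit.** Let $E$ be the set of exhausted objects, and let $c_a$ be the remaining capacity of $a$. Each active agent *points* to its favorite available object.

1. *Roles.* Draw $p$ uniformly from $\{1/32,1/4\}$. Independently, each active agent becomes a *holder* with probability $p$, becomes a *witness* with probability $p$, and otherwise stays active. Holders and witnesses are now marked.
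2. *Trials.* For each $c\in E$, run the following simulation from full capacities. This audit's witnesses are called in index order. Each takes a unit of its favorite available object if that object lies in $E\setminus\{c\}$, and otherwise takes nothing.
3. *Scores.* The new score of an active agent is the number of $c\in E$ such that $c$ is its favorite available object at the end of the trial for $c$.
4. *Claims.* For each available object $a$, queue this audit's holders who point to $a$, followed by its witnesses who point to $a$, each in index order. The first $c_a$ agents in the queue obtain a *claim* on $a$. Witnesses with a claim pick at once. Holders with a claim pick at once if the queue has length at most $c_a$.

**Closing.** (i) The active agents pick in uniformly random order. (ii) In index order, each unserved agent with a claim picks if its claimed object is still available. (iii) All remaining agents pick in index order.

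Claims keep the witnesses honest. A witness can influence other agents' scores, but whether it gets the object to which it points is settled at the audit. The second component penalizes lies that affect the trials.

**Definition 4 (Waiting Dictatorship, WD).** Each object is *protected* independently with probability $1/(\nu+1)$, and one uniformly random agent is the *spare*. The other agents are called in index order. Each picks if its favorite available object is unprotected, and otherwise waits. The waiting agents then pick in uniformly random order. A fair coin decides whether the spare picks immediately before or immediately after all the waiting agents.

### 4.3 Main Result

Let $h=\frac12\mathrm{WD}+\frac12\mathrm{AB}$, applied after a uniformly random relabeling of the agents.

**Theorem 1.** *There is an absolute constant $C$ such that, in every setting:*

1. *$h$ is ex-post efficient and anonymous;*
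2. *$h$ is $1/(24n\nu^2)$-partially strategyproof;*
3. *$\alpha(h)\le C\nu^{1/4}$.*

*Proof Outline (formal proof in Appendices A.1 and A.2).* Statement 1 holds because both components allocate only through picks and the labels are random.

For statement 2, a misreport can win a better object under AB only by passing over a still better one at an audit. This loss becomes real with inverse-polynomial probability, either in the closing of AB or in WD.

For statement 3, suppose that a phase makes few top-$k$ assignments. Then most agents' top $k$ choices lie in a small set of objects and are exhausted. The next audit gives almost all of these agents a score of at least $k$. Three audits shrink the pool of competitors enough for the last phase to find the agents who can still get a top-$k$ choice. ∎

The constant $C$ from our proof is very large. The theorem identifies an exponent and does not claim gains at practical market sizes.

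## 5 Limits of Efficient Mechanisms

All settings in this section are uniform.

### 5.1 Random Promotions

Fix integers $\kappa\ge2$ and $K\ge1$ with $\kappa^2K\le\nu$. Choose a set $\mathcal C$ of $K$ *popular* objects and $\kappa K$ further objects. Attach a separate group of $\kappa q$ agents to each further object, and let $b(i)$ be the object attached to $i$'s group. The setting has enough agents and objects for this.

A *promotion profile for rank $k$* is a random profile with independent reports and the following properties:

- Each grouped agent is *promoted* with probability $1/\kappa$.
- A promoted agent's top $k$ choices include $b(i)$ and otherwise lie in $\mathcal C$.
- Every other agent's top $k$ choices lie in $\mathcal C$.

For a mechanism $f$, let $g_i^+$ and $g_i^-$ be the expectations of $f_{i,b(i)}$ conditional on $i$ being promoted and not promoted, respectively.

**Lemma 3.** *We have $\sum_i g_i^-\le2\kappa Kq$. If $\sum_i g_i^+\le\gamma\kappa Kq$, then $\alpha(f)\ge\kappa/(2+2\gamma)$.*

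*Proof.* The attached objects have total capacity $\kappa Kq$, and each agent is unpromoted with probability at least $1/2$. This gives the first claim.

For the second, $\mathbb E\,W_k\le Kq+\kappa^{-1}\sum_i g_i^+\le(1+\gamma)Kq$. Split each group into $q$ blocks of $\kappa$ agents. Each block contains a promoted agent with probability at least $1-1/e>1/2$, and one such agent per block can be given its attached object. Thus $\mathbb E\,\mathrm{OPT}_k\ge\kappa Kq/2$. ∎

### 5.2 Ex-post Efficiency

**Theorem 2.** *In a uniform setting with $\nu\ge2$, let $f$ be ex-post efficient and $r$-partially strategyproof with $r>0$. Then:*

1. *$\alpha(f)\ge\nu^{1/4}/17$;*
2. *$\alpha(f)\ge\frac1{120}\min\{\sqrt\nu,\ (r\nu^2/d)^{1/3}\}$, where $d=\lceil2\log_2\nu\rceil$.*

*Proof of statement 1 (statement 2 is proved in Appendix A.3).* Let $\kappa=\lfloor(\nu/4)^{1/4}\rfloor$. If $\kappa<2$, the claim follows from $\alpha\ge1$. Otherwise let $K=4\kappa^2$, and split $\mathcal C$ into sets $D$ and $X$ of size $2\kappa^2$.

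There are $4\kappa^4q$ grouped agents. Give exactly $q$ of them each *type* $(x,c)\in X\times D$. An agent $i$ of type $(x,c)$ reports
$$\begin{aligned}\text{unpromoted:}\quad&D\setminus\{c\}\succ x\succ c\succ b(i)\succ\cdots,\\ \text{promoted:}\quad&D\setminus\{c\}\succ x\succ b(i)\succ c\succ\cdots,\end{aligned}$$
where the unspecified parts are fixed and agree in the two reports. Ungrouped agents rank $D$ first and $X$ next. This is a promotion profile for $k=|D|+1$.

Suppose an unpromoted agent $i$ of type $(x,c)$ receives $c$ in a Pareto efficient deterministic assignment. Then $x$ is held by $q$ other agents, and at least one of them is not of type $(x,c)$. That agent prefers $c$ to $x$, so it could trade with $i$. This contradicts efficiency.

Hence an unpromoted agent always has probability zero for $c$. By Lemma 1(2), promotion does not change its assignment. Thus $g_i^+=g_i^-$, and Lemma 3 with $\gamma=2$ gives $\alpha(f)\ge\kappa/6\ge\nu^{1/4}/17$. ∎

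### 5.3 Ordinal Efficiency

**Theorem 3.** *There is an absolute constant $c>0$ such that, in every uniform setting with $\nu\ge2$, every ordinally efficient, partially strategyproof mechanism has rank ratio at least $c\sqrt{\nu/\log\nu}$.*

*Proof Outline (formal proof in Appendix A.4).* Give the agents random lists of $\Theta(\log\nu)$ popular objects. Under ordinal efficiency, most listed objects have probability zero, so they can be deleted without changing the agent's assignment. The assignment is therefore computed by a decision tree that typically inspects only a small part of the list. Such a tree cannot reliably tell whether the list has length $k-1$ or $k$. ∎

## 6 Application to Popular Mechanisms

Table 1 summarizes the results. PS is ordinally efficient (Bogomolnaia and Moulin, 2001) and partially strategyproof (Mennle and Seuken, 2021), so Lemma 2 supplies the upper bound in the second row.

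| Efficiency requirement | Lower bound (uniform settings) | Upper bound (all settings) | Mechanism |
|---|---|---|---|
| Ex-post | $\Omega(\nu^{1/4})$ | $O(\nu^{1/4})$ | Hybrid of WD and AB |
| Ordinal | $\Omega(\sqrt{\nu/\log\nu})$ | $2\sqrt\nu$ | PS |

*Table 1: Rank ratios of partially strategyproof mechanisms.*

**Corollary 1.** *In uniform settings with $\nu\ge2$, every ordinally efficient, partially strategyproof mechanism has a rank ratio larger than $\alpha(h)$ by a factor $\Omega(\nu^{1/4}/\sqrt{\log\nu})$.*

**Corollary 2.** *In a uniform setting with $\nu\ge2$, if a hybrid $(1-\beta)\varphi+\beta\psi$ is ex-post efficient and partially strategyproof, then $\beta\le17\,\alpha(\psi)\,\nu^{-1/4}$.*

*Proof.* The hybrid has rank ratio at most $\alpha(\psi)/\beta$. Apply Theorem 2(1). ∎

Thus no choice of partner lets such a hybrid keep a constant share of any mechanism with bounded rank ratio as $\nu$ grows.

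**Corollary 3.** *In uniform settings, ex-post efficient mechanisms with rank ratio $O(\nu^{1/4})$ have degree of strategyproofness $O(\nu^{-5/4}\log\nu)$ as $\nu\to\infty$.*

This follows by rearranging Theorem 2(2).

## 7 Conclusion

With equal capacities, the best rank ratio compatible with ex-post efficiency and partial strategyproofness is $\Theta(\nu^{1/4})$, and a hybrid attains it. Under ordinal efficiency the exponent is $1/2$.

Two gaps remain. The bounds for ordinal efficiency differ by a factor of order $\sqrt{\log\nu}$. We have also not determined the largest degree of strategyproofness compatible with the optimal ex-post order. For unit capacities, it lies between $1/(24n^3)$ and $O(n^{-5/4}\log n)$.

# APPENDIX

## A Omitted Proofs

It suffices to prove statements 2 and 3 of Theorem 1 for a fixed labeling of the agents.

### A.1 Proof of Theorem 1(2)

Let $r=1/(24n\nu^2)$. Fix an agent $i$, the other agents' reports, a misreport, and a utility $u$ as in Definition 2. The symbol $\succ$ refers to $i$'s true order.

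Draw all random choices of AB in advance, and compare the truthful run with the misreport run. Until $i$ stops being active in one of them, the runs coincide except for $i$'s score. Indeed, an active agent who neither picks nor is marked affects nobody else.

At an audit that $i$ enters as an active agent in both runs, its report is used to choose from certain sets of objects. We call these sets *questions*:

- The *real question* is the set of available objects.
- If $i$ becomes a witness, each trial poses a *trial question*: the set available at $i$'s turn.
- If $i$ stays active, each trial poses a trial question: the set available at its end.

A holder faces only the real question. The questions are the same in both runs. Every trial question contains the real question, because trials consume only objects in $E$. A question is *discordant* if the two reports choose different objects from it. The truthful answer is then the better one.

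**Lemma 4.** *If the misreport gives $i$ a strictly better object $y$ than truthful reporting, then some discordant question has a truthful answer strictly better than $y$.*

*Proof.* Suppose not. We show that the truthful run gives $i$ an object at least as good as $y$, a contradiction.

While the runs coincide, $y$ is available. So every truthful answer is at least as good as $y$, and every truthful answer in $E$ is strictly better. By assumption, the misreport reproduces all truthful answers in $E$. Hence $i$'s truthful score is at most its misreport score.

Consider the first moment at which $i$ stops being active in either run. If this is a step of a phase or part (i) of the closing, the score comparison shows that $i$ picks in the truthful run. It gets at least $y$.

Otherwise $i$ is marked at an audit in both runs. If no question at that audit is discordant, the runs coincide until $i$ picks in both, and truth is again at least as good.

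So assume that a question at that audit is discordant. Its truthful answer must be $y$. As this question contains the real question, which contains $y$, the truthful agent points to $y$. There are two cases.

- *Fewer than $c_y$ other agents are in the queue for $y$.* Then the truthful agent obtains a claim and picks $y$ at once.
- *At least $c_y$ other agents are in that queue.* Then $c_y$ claims on $y$ are issued in the misreport run, so $y$ is exhausted before part (iii) of the closing. Since $i$ receives $y$ in that run, it holds one of these claims. It therefore points to $y$ and has a claim in both runs. It cannot be a holder, since its only question would then not be discordant. So it is a witness, and it picks $y$ at once in the truthful run. ∎

**The gain under AB.** Let $\omega$ consist of all random choices except $\bar\ell$ and the closing order. For fixed $\omega$, the runs with fewer phases are truncations of the four-phase runs, followed by the closing.

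Let $a(\omega)$ be the best truthful answer to a discordant question in the four-phase runs. If there is none, Lemma 4 shows that the misreport gains nothing. Otherwise it gains at most $r\,u(a(\omega))$, for every $\bar\ell$ and every closing order.

Suppose $a(\omega)$ is the truthful answer to a discordant real question, posed after phase $\ell$. With probability at least $1/(4n)$, we have $\bar\ell=\ell$ and $i$ is first in the closing. It then picks from exactly that question, and the misreport loses at least $(1-r)u(a(\omega))$. Since $r\le(1-r)/(4n)$, the expected gain given $\omega$ is nonpositive.

Let $a^*$ be the best truthful answer to a discordant *trial* question, over all $\omega$. We have shown that
$$\text{the expected gain under AB is at most } r\,u(a^*).\tag{1}$$
If there is no such question, the expected gain is at most zero.

**The loss under WD.** Condition on the protected set and the identity of the spare. We first show that the misreport never gains in conditional expectation.

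If $i$ is the spare, it picks from a set that does not depend on its report. Otherwise, let $a$ be its true favorite when it is called. If $a$ is unprotected, truthful reporting obtains $a$, and nothing better is available.

If $a$ is protected, the truthful agent waits. With probability at least $1/(2n)$, it is the first to pick after the calls end, and it gets $a$. A misreport that also waits faces the same choice sets. A misreport that picks immediately obtains at most $r\,u(a)\le u(a)/(2n)$. So there is no gain.

Now take a discordant trial question with truthful answer $a^*$ and misreport answer $b$. Write it as $M\setminus F$, where $F$ is the set exhausted in the trial at that moment. Note that $|F|\le\nu$. Consider the event that:

- $i$ is the spare and picks before the waiting agents;
- $a^*$ and $b$ are protected;
- no object of $F$ is protected.

Its probability is at least
$$\frac1{2n}\cdot\frac1{(\nu+1)^2}\Big(\frac{\nu}{\nu+1}\Big)^{\nu}\ge\frac1{8e\,n\nu^2}.$$

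On this event, WD consumes at least as many units of each unprotected object as the trial does up to that moment. To see this, use induction over the agents other than $i$, in index order. Suppose an agent takes an unprotected object $x$ in the trial. Every object it prefers to $x$ is already exhausted there. Those objects lie in $F$, so by induction they are exhausted in WD. In WD, therefore, either $x$ is exhausted or this agent picks $x$.

Consequently, $i$ picks from a subset of $M\setminus F$ that contains $a^*$ and $b$. The truthful report takes $a^*$ and the misreport takes $b$. The expected loss under WD is thus at least
$$\frac{(1-r)\,u(a^*)}{8e\,n\nu^2}\ge r\,u(a^*).$$
This offsets (1). ∎

### A.2 Proof of Theorem 1(3)

Fix a profile and a rank $k$, and let $s=\mathrm{OPT}_k$. Let $\mathrm{top}(i)$ be the set of $i$'s top $k$ choices. Through Lemma 7, condition on $j$ and on $\bar\ell=4$. Note that $L_\ell\ge L_4\ge\max\{2,t\}$ and $t^2/q\le2L_4$.

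Let $R$ be the set of active agents with an available object in $\mathrm{top}(i)$. This set only shrinks over time. Let $R_\ell$ be its value at the end of phase $\ell$, and let $A_\ell$ be the set of active agents with score below $k$ at the start of that phase.

Every object counted in a score is preferred to the object to which the agent points. Hence $R\subseteq A_\ell$ throughout phase $\ell$.

**Lemma 5 (Audits certify most agents).** *Fix $H\subseteq M$ and the history before an audit. The expected number of agents who stay active, have $\mathrm{top}(i)\subseteq H\cap E$, and receive a score below $k$ is at most $32\,q(H)^2/q$.*

*Proof.* Condition on $p$, and fix $c\in H\cap E$. Reveal the roles in index order while running the trial for $c$. Call an initially active agent $i$ with $c\in\mathrm{top}(i)\subseteq H\cap E$ *early for $c$* if its favorite in the trial is not $c$ when its index is reached.

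The trial never consumes $c$. So an early agent's favorite is better than $c$ and lies in $(H\cap E)\setminus\{c\}$. If this agent is a witness, it consumes a unit of $H$. There are therefore at most $q(H)$ early witnesses.

Being early is determined before the agent's own role is revealed. Hence the expected number of agents early for $c$ is at most $q(H)/p\le32\,q(H)$.

If such an agent $i$ is not early, $c$ remains its favorite until the trial ends. So if $i$ stays active and is early for no $c\in\mathrm{top}(i)$, its score is at least $k$. Sum over the at most $q(H)/q$ choices of $c$. ∎

**Lemma 6 (Audits preserve opportunities).** *Let $\lambda\ge1$, and let $\mu$ map a set $S$ of agents to objects $\mu(i)\in\mathrm{top}(i)$, with at most $\lambda q_a$ agents mapped to each $a$. Let $G$ be any event of probability at least $1-1/1024$. At any fixed point of the schedule before the closing that is preceded by at most $\tau$ steps,*
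$$\mathbb E\big[|R|\,\mathbf 1_G\big]\ge|S|/1024-2\lambda\tau.$$

*Proof.* With $c_a$ denoting current remaining capacity, let
$$Z=\sum_{i\in S\text{ active}}c_{\mu(i)}/q_{\mu(i)}.$$
Initially $Z=|S|$, and always $Z\le\min\{|R|,|S|\}$. A step lowers $Z$ by at most $1+\lambda\le2\lambda$.

We claim that an audit preserves at least $1/8$ of each term in expectation. Take an active $i\in S$ whose object $a=\mu(i)$ has $c_a\ge1$, and let $z$ other active agents point to $a$. For either value of $p$, agent $i$ stays active with probability at least $1/2$, independently of the others' roles. Condition on this.

- If $z\le8c_a$ and $p=1/32$, the expected queue length at $a$ is at most $c_a/2$. In expectation, at least half of the remaining capacity survives.
- If $z>8c_a$ and $p=1/4$, the number of holders at $a$ is binomial with median at least $\lfloor z/4\rfloor>c_a$. So with probability at least $1/2$, holders obtain all claims and none picks at once. All of the remaining capacity then survives.

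The relevant value of $p$ has probability $1/2$, which proves the claim.

There are at most three audits, so $\mathbb EZ\ge|S|/512-2\lambda\tau$. Restricting to $G$ loses at most $|S|/1024$. ∎

**Lemma 7.** *There is an absolute constant $c_0>0$ such that, if $s\ge2^{15}t$, the expected number $W$ of top-$k$ picks satisfies*
$$W\ge c_0\min\{t/\theta,\ s^2/L_4\}.$$

*Proof.* We will take $c_0\le1$, so we may assume $W<t/\theta$. We construct absolute constants $C_1,\dots,C_4$ such that the events $G_\ell=\{|A_\ell|\le C_\ell L_\ell\}$ satisfy
$$\Pr(G_\ell)\ge1-(\ell-1)/4096.\tag{2}$$
For $\ell=1$, take $C_1=1$.

The event $G_\ell$ is determined before phase $\ell$ begins. On this event, in each step of the phase, any given member of $R$ is the only sampled member of $A_\ell$ with probability at least
$$L_\ell^{-1}(1-1/L_\ell)^{C_\ell L_\ell}\ge4^{-C_\ell}/L_\ell.$$
It then makes a top-$k$ pick. So each step contributes to $W$ at least
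$$4^{-C_\ell}\,\mathbb E\big[|R|\,\mathbf 1_{G_\ell}\big]/L_\ell,\tag{3}$$
where $R$ is taken at the start of the step.

Suppose (2) holds for some $\ell\le3$. Summing (3) over the $t$ steps and using $W<t/\theta$ gives
$$\mathbb E\big[|R_\ell|\,\mathbf 1_{G_\ell}\big]\le4^{C_\ell}L_{\ell+1}.\tag{4}$$
Let $\lambda=\lceil L_{\ell+1}/t\rceil\le2L_{\ell+1}/t$. By (4) and Lemma 6 with $\tau=3t$, every set $S$ as in that lemma satisfies
$$|S|\le BL_{\ell+1},\qquad\text{where }B=1024(4^{C_\ell}+12).$$

By the max-flow min-cut theorem, the largest such $|S|$ equals
$$\min_{H\subseteq M}\Big(\lambda\,q(H)+|\{i:\mathrm{top}(i)\not\subseteq H\}|\Big).$$
So there is a fixed set $H$ with $q(H)\le Bt$ such that at most $BL_{\ell+1}$ agents have $\mathrm{top}(i)\not\subseteq H$.

Every member of $A_{\ell+1}$ lies in $R_\ell$, or has $\mathrm{top}(i)\not\subseteq H$, or is counted in Lemma 5. The expected number of the last kind is at most $32B^2t^2/q\le64B^2L_{\ell+1}$. Thus
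$$\mathbb E\big[|A_{\ell+1}|\,\mathbf 1_{G_\ell}\big]\le(4^{C_\ell}+B+64B^2)L_{\ell+1}.$$
Set $C_{\ell+1}=4096(4^{C_\ell}+B+64B^2)$. Markov's inequality gives (2) for $\ell+1$.

Finally, apply Lemma 6 with $\lambda=1$ to an assignment attaining $s$. Each of the first $\lfloor s/8192\rfloor$ steps of phase 4 is preceded by at most $3t+s/8192\le s/4096$ steps. At each of them, therefore, $\mathbb E[|R|\mathbf 1_{G_4}]\ge s/2048$. Summing (3) gives $W\ge2^{-25}4^{-C_4}s^2/L_4$. ∎

**Choosing the scale.** When $\bar\ell=1$, the picking order is uniformly random, so AB is RSD. This case has probability $1/4$. Write $z=s/q$. Lemma 2 then gives $W_k(\mathrm{AB})=\Omega(s/\nu^{1/4})$ if $z\le\nu^{1/4}$, if $z\ge\nu^{3/4}$, or if $\nu$ is bounded by an absolute constant.

Otherwise, choose the largest $j\ge0$ for which $\theta=16^j$ satisfies $z\le\nu^{3/4}\theta^{-11/4}$. Then
$$z>2^{-11}\nu^{3/4}\theta^{-11/4}\qquad\text{and}\qquad\theta\le\nu^{2/11}.$$
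In particular $j\le J$. Since $t\le2q\sqrt\nu\,\theta^{-3/2}$,
$$s/t\ge2^{-12}\nu^{1/4}\theta^{-5/4}\ge2^{-12}\nu^{1/44}.$$
So Lemma 7 applies once $\nu$ exceeds an absolute constant. Moreover,
$$\frac t\theta\ge s\Big(\frac\theta\nu\Big)^{1/4},\qquad\frac{s^2}{L_4}\ge2^{-12}s\Big(\frac\theta\nu\Big)^{1/4}.$$

AB draws this $j$ together with $\bar\ell=4$ with probability at least $2^{-j-3}=\theta^{-1/4}/8$. Hence $W_k(\mathrm{AB})=\Omega(s/\nu^{1/4})$ in every case, and $h$ retains at least half of this. ∎

### A.3 Proof of Theorem 2(2)

This proof and the next use two elementary lemmas. The first is the acyclicity property of Bogomolnaia and Moulin (2001).

**Lemma 8.** *Let $x$ be ordinally efficient, or deterministic and Pareto efficient. There is a linear order $\sigma$ of the objects such that, whenever $x_{i,a}>0$, all objects that $i$ prefers to $a$ precede $a$ in $\sigma$.*

*Proof.* Draw an arc from $b$ to $a$ if some agent with $x_{i,a}>0$ prefers $b$ to $a$. A simple cycle yields an improving trade, of whole units if $x$ is deterministic. So the graph is acyclic, and we can take a topological order. ∎

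**Lemma 9.** *Let $K\ge2$. Consider at most $K^D$ random variables, each a sum of at most $n$ independent indicators of probability at most $\varepsilon$. Their maximum has expectation at most $D+nK\varepsilon$.*

*Proof.* Each variable $Y$ satisfies $\mathbb E K^Y\le e^{n(K-1)\varepsilon}$. By Jensen's inequality, the expected maximum is at most $\log_K(K^De^{n(K-1)\varepsilon})\le D+nK\varepsilon$. ∎

Let $A=\min\{\sqrt\nu,(r\nu^2/d)^{1/3}\}$. We may assume $A\ge4$. Set
$$\kappa=\lfloor A/2\rfloor,\qquad K=k=2\lceil\nu/A^2\rceil.$$
Then $\kappa^2K\le\nu$ and $r\kappa K^2\ge r\nu^2/A^3\ge d$.

An unpromoted grouped agent lists all of $\mathcal C$ in uniformly random order, then $b(i)$, then the remaining objects in a fixed order. Promotion swaps positions $K$ and $K+1$. Ungrouped agents rank $\mathcal C$ first. Let $\eta_i$ be $i$'s expected probability for its $K$th choice, conditional on being unpromoted.

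**Promotion gains little.** By Lemma 1(3), the swap does not affect the first $K-1$ choices. Apply Definition 2 to an unpromoted agent, with utilities tending to $r^j$ at ranks $j\le K+1$ and to zero afterwards. Taking expectations gives $\eta_i+rg_i^-\ge rg_i^+$, so
$$g_i^+\le g_i^-+\eta_i/r.\tag{5}$$

**Few agents receive a low-ranked popular object.** Call an unpromoted grouped agent *deep* if it receives an object of rank in $(K/2,K]$. We claim that the expected number of deep agents is at most $3dq$. If $d>K$, this follows from the capacities.

Otherwise, take any Pareto efficient deterministic assignment. Let $Y$ consist of the last $d$ popular objects in its order $\sigma$ from Lemma 8. At most $dq$ agents receive objects in $Y$. For every other deep agent, its top $K/2$ choices precede $Y$ in $\sigma$, so they avoid $Y$.

For a fixed $Y$, a random order has this property with probability at most $2^{-d}$. There are at most $K^d$ sets $Y$. By Lemma 9, the expected maximum number of avoiding agents is at most $d+nK2^{-d}\le d+q$. Since $f$ is ex-post efficient, the claim follows.

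**Conclusion.** For each $j\le K$, moving the $j$th choice to position $K$ is a bijection on the orders of $\mathcal C$. By Lemma 1(1), $\eta_i$ is therefore at most the expected probability for the $j$th choice, conditional on being unpromoted. Average over $j\in(K/2,K]$. Since each agent is unpromoted with probability at least $1/2$,
$$\sum_i\eta_i\le\frac2K\cdot2\cdot3dq=\frac{12dq}K.$$
By (5) and Lemma 3,
$$\sum_ig_i^+\le2\kappa Kq+\frac{12dq}{rK}\le14\kappa Kq.$$
Hence $\alpha(f)\ge\kappa/30\ge A/120$. ∎

### A.4 Proof of Theorem 3

By decreasing $c$, we may assume that $\nu$ exceeds any absolute constant. Set
$$k=8\lceil4\ln\nu\rceil,\qquad K=2k-1,\qquad\kappa=\lfloor\sqrt{\nu/K}\rfloor.$$

Each grouped agent draws a uniformly random order $\pi$ of $\mathcal C$. Independently of $\pi$, it draws a uniformly random set $S\subseteq\mathcal C$, of size $k-1$ if it is promoted and of size $k$ otherwise. It reports $S$ in the order $\pi$, then $b(i)$, then $\mathcal C\setminus S$ in the order $\pi$, then the remaining objects in a fixed order. Ungrouped agents rank $\mathcal C$ first. This is a promotion profile for rank $k$.

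**Step 1: A decision tree.** Fix a grouped agent $i$, its order $\pi$, and the other reports. For any $S\subseteq\mathcal C$, let $x(S)$ be $i$'s assignment under the report just described, and let
$$T(S)=\{y\in S:x_y(S)>0\}.$$
Deleting an object from $S$ moves it down in the report. By Lemma 1(2),
$$x(S')=x(S)\qquad\text{whenever }T(S)\subseteq S'\subseteq S.\tag{6}$$

Scan $\mathcal C$ in the order $\pi$, starting with $T=V=\emptyset$. Call the current object $y$ *live* if $x_y(T\cup\{y\})>0$. Add a live object to $T$ if it lies in $S$, and to $V$ otherwise. Skip objects that are not live.

The scan ends with $T=T(S)$. Indeed, suppose inductively that the current $T$ consists of the members of $T(S)$ before $y$, and that $y\in S$. By (6), we may delete the other members of $S$ before $y$. Lemma 1(3) then gives $x_y(S)=x_y(T\cup\{y\})$.

The scan consults $S$ only at live objects. So the subsets of $\mathcal C$ are partitioned into classes
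$$\{S:T\subseteq S\subseteq\mathcal C\setminus V\},$$
one for each possible outcome $(T,V)$. By (6), $x$ is constant on each class.

**Step 2: Classes with small $V$ reveal little.** Consider a class with $|V|\le k/2$ that contains a set of size $k-1$. Its number of sets of size $k$, divided by its number of sets of size $k-1$, is
$$\frac{\binom{K-|T|-|V|}{k-|T|}}{\binom{K-|T|-|V|}{k-1-|T|}}=\frac{k-|V|}{k-|T|}\ge\frac12.$$
Also $\binom Kk=\binom K{k-1}$. Thus such a class is at most twice as likely under promotion as without it. Averaging over $\pi$ and the other reports gives
$$g_i^+\le2g_i^-+\Pr(|V|>k/2\mid i\text{ promoted}).\tag{7}$$

**Step 3: Large $V$ with small $T$ is rare.** Suppose for a moment that $S$ is uniform over all subsets of $\mathcal C$. Then each live object enters $T$ on a fresh fair coin. If $|V|>k/2$ and $|T|<k/8$, fewer than $k/8$ of the first $k/2$ coins succeeded. By Hoeffding's inequality, this has probability at most $e^{-k/16}\le\nu^{-2}$.

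The size $k-1$ is a most likely one among the $2k$ possible sizes. Conditioning on it therefore multiplies probabilities by at most $2k$. For large $\nu$,
$$\sum_i\Pr(|V|>k/2,\ |T|<k/8\mid i\text{ promoted})\le2kn/\nu^2\le q.\tag{8}$$

**Step 4: Large $T$ is rare.** At each realized profile, ordinal efficiency supplies an order $\sigma$ as in Lemma 8. Every member of $T(S)$ is a *$\sigma$-record* of the agent's list of $S$: it comes later in $\sigma$ than everything listed before it.

Fix any order $\sigma$ of $\mathcal C$. In a uniformly ordered list of $k-1$ objects, position $j$ is a record with probability $1/j$, independently across positions. The number $\varrho$ of records thus satisfies
$$\mathbb E\,2^{\varrho}=\prod_{j=1}^{k-1}(1+1/j)=k,\qquad\text{so}\qquad\Pr(\varrho\ge k/8)\le k2^{-k/8}\le k\nu^{-2}.$$

There are at most $K^K$ orders $\sigma$. By Lemma 9, the expected number of promoted agents with $|T|\ge k/8$ is at most $K+nKk\nu^{-2}\le K+q$ for large $\nu$. Promotion has probability $1/\kappa$, so
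$$\sum_i\Pr(|T|\ge k/8\mid i\text{ promoted})\le\kappa(K+q)\le2\kappa Kq.\tag{9}$$

Combining (7), (8), (9) and the first part of Lemma 3 gives $\sum_ig_i^+\le7\kappa Kq$. The second part of Lemma 3 then yields
$$\alpha(f)\ge\kappa/16=\Omega\big(\sqrt{\nu/\log\nu}\big).\qquad∎$$
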